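# Non-stationary Empirical Bayes: Minimax Regret under Drifting Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes denoising is the problem of estimating many means, each from one noisy observation, almost as well as an oracle who knows their distribution. We study the sequential problem in which this distribution changes over time and the means are never revealed. In every fixed dimension, we determine the minimax regret up to logarithmic factors for bounded, sub-Gaussian and heavy-tailed priors. Change is measured by the number of switches, by total variation, or by a Wasserstein distance.

The answer depends on the tails in a way that has no stationary counterpart. For $s$-sub-Gaussian priors with total variation budget $V$, the regret over $n$ rounds is of order $1+n(V/n)^{\gamma(s)}$. The exponent decreases continuously from $2/3$ to $1/2$, with phase transitions at $s=1/3$ and $s=1$.

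One algorithm, Local Score Matching with Sleeping Experts (LSM-SE), attains all of these rates. It knows neither the tails nor the drift, and takes polylogarithmic time per round. Its guarantee extends to arbitrary unbounded sequences of means: on every time interval, its regret against the best fixed denoiser is at most a polylogarithmic factor times the number of unit cubes that the means occupy.

## 1 Introduction

Many estimation tasks arrive as a stream of similar problems, such as the effects of successive A/B tests or the readings of a monitoring system. Each estimate is due at once, and the truth is never observed. Empirical Bayes methods [1, 2] learn from earlier measurements how to denoise the next one. Their theory mostly concerns a fixed population, whereas the population behind a long stream changes.

We model this as follows. An adversary fixes priors $G_1,\dots,G_n$ on $\mathbb R^d$. In round $t$, the learner observes
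$$X_t=\theta_t+Z_t,\qquad \theta_t\sim G_t,\quad Z_t\sim N(0,I_d),$$
where all the $\theta_t$ and $Z_t$ are independent. It outputs an estimate $\hat\theta_t$ based on $X_1,\dots,X_t$, with risk $\hat r_t=\mathbb E|\hat\theta_t-\theta_t|^2$. It sees neither $\theta_t$ nor its own loss. Point masses are allowed as priors, so the model includes arbitrary deterministic sequences of means.

A *rule* is a measurable map $\psi:\mathbb R^d\to\mathbb R^d$, standing for the estimate $x+\psi(x)$. Its risk in round $t$ is $r_t(\psi)=\mathbb E|Z_t+\psi(X_t)|^2$. Let $\varphi$ be the standard normal density and $f_G=G*\varphi$. By Tweedie's formula, the Bayes rule for $G$ is the score $\psi_G=\nabla f_G/f_G=-\mathbb E[Z\mid X=\cdot\,]$, and
$$r_t(\psi)-r_t(\psi_{G_t})=\int|\psi-\psi_{G_t}|^2f_{G_t}.\tag{1}$$
The regret against a sequence of rules is
$$R(\psi_1,\dots,\psi_n)=\sum_{t=1}^n\big(\hat r_t-r_t(\psi_t)\big).$$

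The strongest comparator is the oracle who knows every prior. This gives the *dynamic regret* $R(\psi_{G_1},\dots,\psi_{G_n})$, which is linear in $n$ unless change is constrained. Following the variation budgets of [11], we consider the constraints
$$1+\sum_{t=2}^n\mathbf 1\{G_t\ne G_{t-1}\}\le S,\qquad\qquad \sum_{t=2}^nD(G_t,G_{t-1})\le V.$$
Here $D$ is either the Wasserstein distance $W_q$ with $q\in[1,2]$, or the total variation distance, for which we set $q=1$. We write $R^{\rm swi}(\mathcal G,S)$ and $R^{\rm dyn}(\mathcal G,V)$ for the largest dynamic regret over priors in a class $\mathcal G$ that satisfy the respective constraint.

Two further notions leave the priors unrestricted. The *path-length regret* $R^{\rm pat}(P)$ is the largest regret against rules with $\sum_{t\ge2}\|\psi_t-\psi_{t-1}\|_\infty\le P$. The *adaptive regret* on an interval $I\subseteq[n]$ is
$$R^{\rm ada}(I)=\sum_{t\in I}\hat r_t-\inf_\psi\sum_{t\in I}r_t(\psi),$$
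where the infimum is over all rules. We bound it in terms of the *occupancy*
$$M(I)=\mathbb E\,\#\{\lfloor\theta_t\rfloor:t\in I\},$$
the expected number of unit lattice cubes that contain a mean from $I$.

**Notation.** We take $n\ge3$ and write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\mathrm H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Constants $C,c>0$ depend only on $d$, $q$ and the class of priors. We write $A\lesssim B$ for $A\le CB\log^Cn$.

**Assumptions.** The horizon is known. The class $\mathcal G$ is one of the following, with $h,s,p>0$ fixed.

- $\mathcal B_h$: priors whose support has diameter at most $h$.
- $\mathcal S_s$: priors with $\mathbb E e^{v\cdot(\theta-\mathbb E\theta)}\le e^{s|v|^2/2}$ for all $v\in\mathbb R^d$.
- $\mathcal M_p$: priors with $\mathbb E|\theta-x_0|^p\le1$ for some $x_0\in\mathbb R^d$.

All three classes are translation invariant, so the location of the prior may drift without bound.

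### 1.1 Main contributions

Our first contribution is the minimax regret under drift. Assign to each class two numbers:
$$(\alpha,\kappa)=\begin{cases}(0,2)&\text{for }\mathcal B_h,\\(0,\kappa(s))&\text{for }\mathcal S_s,\\(d/p,1)&\text{for }\mathcal M_p,\end{cases}\qquad \kappa(s)=\begin{cases}2-2s&s\le1/3,\\ (1+s)^2/(4s)&1/3\le s\le1,\\1&s\ge1.\end{cases}$$
Then set
$$\rho=\min\{2,q\kappa\},\qquad \gamma=\frac1{1+\alpha+1/\rho}.\tag{2}$$
For $1\le S\le n$ and $0\le V\le n$, we prove that the minimax values of $R^{\rm swi}$ and $R^{\rm dyn}$ are, up to logarithmic factors,
$$n(S/n)^{\frac1{1+\alpha}}\qquad\text{and}\qquad n^{\frac\alpha{1+\alpha}}+n(V/n)^\gamma$$
(Corollary 1 and Theorem 2). Table 1 lists the main cases.

**Table 1.** Minimax rates. Every entry has matching upper and lower bounds up to logarithms.

| Priors | Switching regret | $\gamma$ for total variation or $W_1$ | $\gamma$ for $W_2$ |
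|---|---|---|---|
| Bounded | $S$ | $2/3$ | $2/3$ |
| Sub-Gaussian, $s\le1/3$ | $S$ | $\frac{2-2s}{3-2s}$ | $2/3$ |
| Sub-Gaussian, $1/3\le s\le1$ | $S$ | $\frac{(1+s)^2}{1+6s+s^2}$ | $2/3$ |
| Sub-Gaussian, $s\ge1$ | $S$ | $1/2$ | $2/3$ |
| Bounded $p$-th moment | $S^{\frac p{p+d}}n^{\frac d{p+d}}$ | $\frac p{2p+d}$ | $\frac{2p}{3p+2d}$ |

Without drift, bounded and sub-Gaussian priors both have polylogarithmic regret. With a constant total variation budget, their regrets range from $n^{1/3}$ to $n^{1/2}$.

Our second contribution is the algorithm that attains these rates. LSM-SE satisfies $R^{\rm ada}(I)\lesssim M(I)$ on every interval, with no assumption on the means (Theorem 1). To our knowledge, this is the first guarantee for sequential compound estimation that holds on all intervals and allows unbounded means.

### 1.2 Related work

*Empirical Bayes and compound estimation* originate with Robbins [1, 2]. When all observations are available at once, Jiang and Zhang [6] proved polylogarithmic total regret for light tails and polynomial rates under moment conditions. Saha and Guntuboyina [7] treated several dimensions. For a fixed bounded prior on the line, the total regret is of exact order $(\log n/\log\log n)^2$, by Polyanskiy and Wu [8] and Chen and Wu [9]. The comparator in these works is a single rule. We use the regret–Hellinger inequality of [6, 7]. As in [9], we control derivatives through polynomial approximation, although our polynomials are local.

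*Sequential compound estimation* was studied by Samuel [3], Gilliland [4] and Susarla [5]. For bounded normal means in arbitrary order, the best bound we know of in this literature is a total regret of nearly $\sqrt n$ against one fixed rule [5]. Sequential estimation with a fixed prior is discussed in [8, Section 4] and [10]. We know of no earlier minimax rate for drifting priors, apart from the case where every prior is a point mass. That case is total variation denoising, with rate $n^{1/3}V^{2/3}$; see [12] for its online version.

In *online learning*, sleeping experts [13] give regret bounds on all intervals [14, 15]. Wang, Zhao and Zhang [16] let all experts share one gradient through surrogate losses. Liu et al. [17] share one stochastic gradient estimate through quadratic surrogates in convex bandits. We use this device with an estimate obtained from Stein's identity [20], which also underlies score matching [21]. Passing from adaptive to dynamic regret by partitioning time is standard [17, 18]. Our path-length bound uses the unbiased rounding idea of Wang et al. [19].

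Finally, $\kappa(s)$ is a reparametrization of the *sparse mixture detection boundary* of Ingster [22] and Donoho and Jin [23]. Their two-atom mixtures supply one of our hard instances. A transition at $s=1$ also occurs for Gaussian-smoothed empirical measures [24].

### 1.3 Conversions between regret notions

Adaptive regret controls the other three notions.

**Proposition 1.** *Suppose an algorithm satisfies $R^{\rm ada}(I)\le C_nM(I)$ for all priors and all intervals, where $C_n\ge1$. Then:*

- ***Switching.*** $R^{\rm swi}(\mathcal G,S)\lesssim C_n\,n(S/n)^{1/(1+\alpha)}$.
- ***Dynamic.*** *For every $\epsilon\in[\frac1{4n},\frac14]$,*
$$R^{\rm dyn}(\mathcal G,V)\lesssim C_n\,n\Big(\frac{1+V/\epsilon}n\Big)^{1/(1+\alpha)}+n\epsilon^\rho.$$
- ***Path-length.*** *For arbitrary priors and every $\epsilon>0$,*
$$R^{\rm pat}(P)\le C_nM([n])(1+2P/\epsilon)+n\epsilon^2.$$

The proof is in Appendix B. Its main new step is a sharp stability bound: an error of $\epsilon$ in the prior costs $\epsilon^\rho$ in risk, up to logarithms, uniformly over the class.

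## 2 The LSM-SE algorithm

LSM-SE covers $\mathbb R^d$ with small overlapping cells and learns a polynomial rule in each. A cell is updated only when an observation falls in it. The parameters are
$$b=1+\sqrt d+2\sqrt{\log n},\qquad \tau=\frac1{24b\sqrt d},\qquad m=\lceil\log n\rceil,$$
$$Q=10b(3/2)^d,\qquad N=(6m^2)^d,\qquad \Gamma=2Q+2^d\big(2N^2Q+4dm^2N/\tau\big).$$

**Cells and local rules.** For $j\in\mathbb Z^d$, let $J_j=\tau j+(-\tau,\tau)^d$. Let $\chi(y)=\prod_{i=1}^d(1-|y_i|)_+$. Every point $x$ lies in at most $2^d$ cells, and $\sum_j\chi(x/\tau-j)=1$.

Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree at most $m$ in each of $d$ variables, with inner product $\langle u,v\rangle=\int(u\cdot v)\chi$. Let $\mathcal K=\{v\in\mathcal P:\|v\|\le Q\}$, and let $\Pi$ be the projection onto $\mathcal K$.

**Construction of the gradient estimate.** Put $y_{t,j}=X_t/\tau-j$. For fixed $v\in\mathcal P$, define the local risk
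$$\ell_{t,j}(v)=\mathbb E\big[\chi(y_{t,j})\,|Z_t+v(y_{t,j})|^2\big].$$
Its gradient involves the unobserved $Z_t$, which Stein's identity removes. If cell $j$ holds the polynomial $v_{t,j}$ and $X_t\in J_j$, define $g_{t,j}\in\mathcal P$ by
$$\langle g_{t,j},u\rangle=2(\chi\,v_{t,j}\cdot u)(y_{t,j})+\frac2\tau\operatorname{div}(\chi u)(y_{t,j})\qquad\text{for all }u\in\mathcal P.\tag{3}$$
The divergence exists almost surely.

**Surrogate losses.** A Gaussian density is almost constant on each cell near its mean. The local risk is therefore strongly convex, with modulus proportional to the probability of visiting the cell. That probability is unknown and changes with $t$. Updating only on visits supplies this factor automatically, so each visit can use a square loss with fixed curvature.

> **Algorithm 1: LSM-SE**
>
> Keep a copy of Algorithm 2 for each cell, created at its first visit. For $t=1,\dots,n$:
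>
> 1. Let $v_{t,j}$ be the current prediction of cell $j$ (zero before its first visit).
> 2. Observe $X_t$ and output $\hat\theta_t=X_t+\sum_j\chi(y_{t,j})\,v_{t,j}(y_{t,j})$.
> 3. To each cell with $X_t\in J_j$, send the label $w_{t,j}=v_{t,j}-2^dg_{t,j}$.

> **Algorithm 2: Cell learner**
>
> Number the visits $k=1,2,\dots$. Each dyadic interval $K=\{i2^l+1,\dots,(i+1)2^l\}$, with $i,l\ge0$ and $2^l\le n$, has an expert with initial weight $a_K=1$ and initial point $v_K=0$. For visit $k$:
>
> 1. Predict $v=\sum_{K\ni k}a_Kv_K\big/\sum_{K\ni k}a_K$ and receive a label $w$.
> 2. For each $K\ni k$, multiply $a_K$ by $\exp\big((\|v-w\|^2-\|v_K-w\|^2)/(2\Gamma^2)\big)$.
> 3. For each $K\ni k$, replace $v_K$ by $\Pi\big(v_K+(w-v_K)/(k-\min K+1)\big)$.

A round touches at most $2^d$ cells, each with $O(\log n)$ awake experts. In an orthonormal tensor basis of $\mathcal P$, it takes $O(\log^{d+1}n)$ arithmetic operations.

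**Theorem 1.** *For all priors $G_1,\dots,G_n$ on $\mathbb R^d$ and every interval $I\subseteq[n]$, LSM-SE satisfies*
$$R^{\rm ada}(I)\le C\,M(I)\log^{9d+3}n,$$
*where $C$ depends only on $d$.*

Combining Theorem 1 with Proposition 1 gives the upper bounds in Table 1.

**Corollary 1.** *For each class $\mathcal G$, each distance $D$, and all $1\le S\le n$ and $0\le V\le n$, LSM-SE satisfies:*

- ***Switching.*** $R^{\rm swi}(\mathcal G,S)\lesssim n(S/n)^{1/(1+\alpha)}$.
- ***Dynamic.*** $R^{\rm dyn}(\mathcal G,V)\lesssim n^{\alpha/(1+\alpha)}+n(V/n)^\gamma$.
- ***Path-length.*** *For arbitrary priors and $P\ge0$, with $M=M([n])$, we have* $R^{\rm pat}(P)\lesssim M+n^{1/3}(MP)^{2/3}$.

Both results are proved in Appendix C.

### 2.1 Lower bounds

**Theorem 2.** *For each class $\mathcal G$, each distance $D$, and all $1\le S\le n$ and $0\le V\le n$, every possibly randomized algorithm satisfies*
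$$R^{\rm swi}(\mathcal G,S)\gtrsim n(S/n)^{1/(1+\alpha)},\qquad R^{\rm dyn}(\mathcal G,V)\gtrsim n^{\alpha/(1+\alpha)}+n(V/n)^\gamma.$$
*This holds even if the algorithm knows $\mathcal G$, $D$, $S$ and $V$.*

The proof is in Appendix D. The sub-Gaussian instance explains the dependence on $s$. For $s\le1$, the class allows an atom of mass $\eta$ at distance $\sqrt{2s\log(1/\eta)}$ from the bulk. Inserting or removing it uses $\eta$ of the total variation budget. Being wrong about its presence costs about $\eta^\kappa$ per round, and detecting it takes about $\eta^{-\kappa}$ rounds. Resampling its presence at that frequency gives $V\approx n\eta^{1+\kappa}$ and regret about $n\eta^\kappa$.

Taking $\mathcal G=\mathcal M_p$ and $S=1$ also shows that $M(I)$ cannot be replaced by a smaller power of itself in Theorem 1.

### 2.2 Parameter-free guarantees

The parameters of LSM-SE depend only on $n$ and $d$, so all the bounds in Corollary 1 hold for the same algorithm. By Theorem 2, not knowing the tails, the budget or the appropriate distance costs at most logarithmic factors.

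## 3 Conclusion

We determined the minimax regret of Gaussian empirical Bayes under switches, total variation drift and Wasserstein drift, up to logarithmic factors. Rare components of the prior, which are cheap to learn once, become polynomially expensive when they can change. One efficient algorithm adapts to all of these regimes.

We have not optimized the logarithmic factors, and they are larger than the sharp ones known in the stationary batch problem [9]. The analysis also fixes the dimension, assumes a known noise variance, and takes the priors to be chosen in advance. Exact logarithmic powers under drift remain open.

## References

[1] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

[2] H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.

[3] E. Samuel. Sequential compound estimators. *Ann. Math. Statist.* 36, 1965.

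[4] D. Gilliland. Sequential compound estimation. *Ann. Math. Statist.* 39, 1968.

[5] V. Susarla. Rate of convergence in the sequence-compound squared-distance loss estimation problem for a family of $m$-variate normal distributions. *Ann. Statist.* 2, 1974.

[6] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 2009.

[7] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 2020.

[8] Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

[9] J. Chen and Y. Wu. Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

[10] S. Favaro and S. Fortini. Quasi-Bayes empirical Bayes: a sequential approach to the Poisson compound decision problem. arXiv:2411.07651, 2024.

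[11] O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research* 63, 2015.

[12] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

[13] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[14] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

[15] A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[16] G. Wang, D. Zhao and L. Zhang. Minimizing adaptive regret with one gradient per iteration. *IJCAI*, 2018.

[17] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.

[18] L. Zhang, T. Yang, R. Jin and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018.

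[19] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[20] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

[21] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.

[22] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[23] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.

[24] A. Block, Z. Jia, Y. Polyanskiy and A. Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128, 2022.

[25] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

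[26] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

[27] D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.* 18, 2013.

[28] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Preliminaries

We use three results from the literature.

**Fact 1** ([6] for $d=1$; [7, Theorem E.1]). Let $\psi_G^\lambda=\nabla f_G/\max\{f_G,\lambda\}$. There are $C,\lambda_0>0$ depending only on $d$ such that, for all priors $G,G'$ and all $0<\lambda\le\lambda_0$,
$$\int|\psi_G^\lambda-\psi_{G'}^\lambda|^2f_G\le C\,\mathrm H^2\max\{\log^3(1/\lambda),|\log\mathrm H|\},\qquad \mathrm H=\mathrm H(f_G,f_{G'}).$$

**Fact 2** ([25, Theorem 1]). For $\sigma$-strongly convex losses with gradients bounded by $L$, projected online gradient descent with step $1/(\sigma i)$ in round $i$ has regret at most $\frac{L^2}{2\sigma}(1+\log k)$ over $k$ rounds.

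**Fact 3** ([26, 27]). If $\xi$ is Bernoulli with mean $\eta\in(0,1/2)$, then for all real $v$,
$$\log\mathbb Ee^{v(\xi-\eta)}\le\frac{(1-2\eta)v^2}{4\log((1-\eta)/\eta)}.$$
For $\eta\le1/4$ the right side is at most $v^2/(4\log(1/\eta))$, because $-\log(1-\eta)\le2\eta\log(1/\eta)$.

We also record some elementary bounds. Gaussian concentration gives
$$\mathbb P(|Z|>b-1+y)\le n^{-2}e^{-y^2/2}\qquad(y\ge0).\tag{4}$$
If $\theta$ has a centered law in $\mathcal S_s$ and $0<\omega<1$, then, with an independent standard normal $Z$,
$$\mathbb Ee^{\omega|\theta|^2/(2s)}=\mathbb Ee^{\sqrt{\omega/s}\,Z\cdot\theta}\le\mathbb Ee^{\omega|Z|^2/2}=(1-\omega)^{-d/2}.\tag{5}$$
Hence every $G\in\mathcal G$ has a center $x_G$ with
$$G(|\theta-x_G|>y)\le T(y),\tag{6}$$
where $T(y)=y^{-p}$ for $\mathcal M_p$ and $T(y)=Ce^{-cy^2}$ for the other classes.

Finally, for either choice of $D$, if $D(G,G')\le\epsilon$ then there is a coupling $(\theta,\theta')$ of $G$ and $G'$ with
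$$\mathbb Eu^q\le\epsilon^q,\qquad u=\min\{1,|\theta-\theta'|\}.\tag{7}$$

## B Proof of Proposition 1

The proof uses two lemmas, which we prove afterwards.

**Lemma 1 (Occupancy).** *If the priors on $I$ lie in $\mathcal G$ and are within distance $1/4$ of the first one, then $M(I)\lesssim|I|^{\alpha/(1+\alpha)}$.*

**Lemma 2 (Stability).** *For each $G'\in\mathcal G$ there is a rule $\bar\psi_{G'}$ with the following property. If $G\in\mathcal G$, $\epsilon\in[\frac1{4n},\frac14]$ and $D(G,G')\le\epsilon$, then*
$$\int|\bar\psi_{G'}-\psi_G|^2f_G\lesssim\epsilon^\rho+1/n.$$

**Proof of Proposition 1.** By concavity, a partition of $[n]$ into at most $S$ intervals satisfies
$$\sum_I|I|^{\alpha/(1+\alpha)}\le n(S/n)^{1/(1+\alpha)}.\tag{8}$$

*Switching.* On an interval where the prior is constant, dynamic and adaptive regret coincide. Apply Lemma 1 and (8).

*Dynamic.* Partition $[n]$ greedily into maximal blocks whose internal increments $D(G_t,G_{t-1})$ sum to at most $\epsilon$. Every block except the last, together with the increment following it, uses more than $\epsilon$ of the budget. So there are at most $1+V/\epsilon$ blocks.

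On a block $I$ starting at $a$, every prior is within $\epsilon$ of $G_a$. By (1) and the two lemmas,
$$\sum_{t\in I}\big(\hat r_t-r_t(\psi_{G_t})\big)\le R^{\rm ada}(I)+\sum_{t\in I}\int|\bar\psi_{G_a}-\psi_{G_t}|^2f_{G_t}\lesssim C_n|I|^{\frac\alpha{1+\alpha}}+|I|\epsilon^\rho.$$
Sum over the blocks and use (8).

*Path-length.* Let $\delta_t=\|\psi_t-\psi_{t-1}\|_\infty$. As above, form at most $1+P/\epsilon$ blocks whose internal increments sum to at most $\epsilon$. In the block starting at $a$, define the random rules
$$\tilde\psi_t=\psi_a+\sum_{a<i\le t,\ \delta_i>0}\xi_i\,\frac\epsilon{\delta_i}(\psi_i-\psi_{i-1}),$$
where the $\xi_i$ are independent Bernoulli variables with means $\delta_i/\epsilon$.

For every $x$, the vector $\tilde\psi_t(x)$ has mean $\psi_t(x)$ and total variance at most $\sum_i\epsilon\delta_i\le\epsilon^2$. Therefore $\mathbb E_\xi r_t(\tilde\psi_t)\le r_t(\psi_t)+\epsilon^2$. In expectation, the sequence $\tilde\psi_1,\dots,\tilde\psi_n$ has at most $1+2P/\epsilon$ constant pieces. The regret against it is at most $C_nM([n])$ on each piece. Averaging over $\xi$ proves the claim. ∎

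**Proof of Lemma 1.** Let $a$ be the first index of $I$, and fix a constant $y_0$ with $T(y_0)\le1/4$. Under the coupling (7) of $G_t$ and $G_a$, each of the events
$$|\theta-\theta'|\ge1,\qquad|\theta-x_{G_t}|>y_0,\qquad|\theta'-x_{G_a}|>y_0$$
has probability at most $1/4$. With positive probability none occurs, so $|x_{G_t}-x_{G_a}|\le2y_0+1$.

Count the cubes within distance $y+2y_0+1$ of $x_{G_a}$, and count each remaining mean separately. This gives $M(I)\le C(1+y)^d+|I|\,T(y)$. Take $y=|I|^{1/(p+d)}$ for $\mathcal M_p$ and $y=C\sqrt{\log n}$ otherwise. ∎

The exponent $\kappa$ enters through the next lemma, which bounds how much a noisy observation reveals about a rare event.

**Lemma 3 (Rare events).** *Let $\theta\sim G\in\mathcal G$ and $X=\theta+Z$. Let $E$ be an event such that $(\theta,\mathbf 1_E)$ is independent of $Z$ and $\mathbb P(E)\le\eta\le1$. Then*
$$\mathbb E\big[\mathbb P(E\mid X)^2\big]\le C\eta^\kappa\big(2+\log(1/\eta)\big)^d.$$

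*Proof.* The left side is at most $\mathbb P(E)$, which settles the cases with $\kappa=1$. For $\mathcal B_h$, and for $\mathcal S_s$ with $s<1$, translate so that $\mathbb E\theta=0$. Jensen's inequality gives
$$f_G(x)=\varphi(x)\,\mathbb Ee^{\theta\cdot x-|\theta|^2/2}\ge\varphi(x)e^{-\mathbb E|\theta|^2/2}\ge c\,\varphi(x).$$
Let $A(x)=\mathbb E[\mathbf 1_E\varphi(x-\theta)]$, so that $\mathbb P(E\mid X=x)=A(x)/f_G(x)\le1$. For any $\beta\in[1,2]$,
$$\mathbb E\big[\mathbb P(E\mid X)^2\big]\le\int A^\beta f_G^{1-\beta}\le C\int(A/\varphi)^\beta\varphi\le C\Big(\mathbb E\big[\mathbf 1_Ee^{(\beta-1)|\theta|^2/2}\big]\Big)^\beta.\tag{9}$$
The last step is Minkowski's inequality, since $\varphi(\cdot-\theta)/\varphi$ has norm $e^{(\beta-1)|\theta|^2/2}$ in $L^\beta(\varphi)$.

For $\mathcal B_h$, take $\beta=2$ and use $|\theta|\le h$.

For $\mathcal S_s$, take
$$\beta=\min\Big\{2,\frac{1+s}{2s}\Big\},\qquad\nu=(\beta-1)s=\min\Big\{s,\frac{1-s}2\Big\}\le\frac13.$$
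Then $\beta(1-\nu)=\kappa(s)$. Put $L=2+\log(1/\eta)$ and $\omega=1-1/L\ge1/2$, so that $\nu/\omega<1$ and $\nu/\omega\le\nu+1/L$. By Hölder's inequality and (5),
$$\mathbb E\big[\mathbf 1_Ee^{\nu|\theta|^2/(2s)}\big]\le\eta^{1-\nu/\omega}L^{d/2}\le e\,\eta^{1-\nu}L^{d/2}.$$
Substitute this into (9). ∎

**Proof of Lemma 2.** We first show that
$$\mathrm H^2(f_G,f_{G'})\lesssim\epsilon^\rho.\tag{10}$$
Take the coupling (7). If $\varphi(x-\theta)\ge\varphi(x-\theta')$, their difference is at most
$$\varphi(x-\theta)\min\Big\{1,\frac{|x-\theta'|^2-|x-\theta|^2}2\Big\}\le u\,(1+|x-\theta|)\,\varphi(x-\theta).$$
Hence $|f_G-f_{G'}|\le F+F'$, where $F(x)=\mathbb E[u(1+|x-\theta|)\varphi(x-\theta)]$ and $F'$ is defined in the same way with $\theta'$. By Cauchy–Schwarz,
$$\mathrm H^2(f_G,f_{G'})\le\int\frac{(f_G-f_{G'})^2}{f_G+f_{G'}}\le\int\frac{F^2}{f_G}+\int\frac{F'^2}{f_{G'}}.$$

By symmetry it suffices to bound the first integral. It equals $\|\mathbb E[u(1+|Z|)\mid X]\|_2^2$, where $X=\theta+Z$ and $Z$ is independent of the coupling. Since $u\le1$, (4) gives
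$$\|\mathbb E[u(1+|Z|)\mid X]\|_2\le b\,\|\mathbb E[u\mid X]\|_2+\|(1+|Z|-b)_+\|_2\le b\,\|\mathbb E[u\mid X]\|_2+\sqrt2/n.$$
For $0<y\le1$, we have $\mathbb P(u>y)\le\eta_y:=\min\{1,(\epsilon/y)^q\}$, and $\eta_y\ge(4n)^{-2}$. Write $u=\int_0^1\mathbf 1\{u>y\}\,dy$. Minkowski's inequality and Lemma 3 give
$$\|\mathbb E[u\mid X]\|_2\lesssim\int_0^1\eta_y^{\kappa/2}dy\le\epsilon+\int_\epsilon^1\frac{\epsilon^{\rho/2}}y\,dy\lesssim\epsilon^{\rho/2},$$
where we used $\rho\le q\kappa$ and $\rho\le2$. Since $1/n\le4\epsilon^{\rho/2}$, this proves (10).

Next we pass from densities to scores. By (6), there is $y=n^{C}$ such that $\mathbb P(|X-x_G|>y)\le n^{-2}$ throughout $\mathcal G$. Choose $\lambda=n^{-C'}\le\lambda_0$ with $(2y)^d\lambda\le n^{-2}$. Then $\mathbb P(f_G(X)<\lambda)\le2n^{-2}$. Since $|\psi_G(X)|^2\le\mathbb E[|Z|^2\mid X]$,
$$\int|\psi_G-\psi_G^\lambda|^2f_G\le\mathbb E\big[|Z|^2\mathbf 1\{f_G(X)<\lambda\}\big]\le C/n.$$
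Set $\bar\psi_{G'}=\psi_{G'}^\lambda$. The claim follows from this bound, Fact 1, (10), and the inequality $\mathrm H^2|\log\mathrm H|\le\mathrm H^2\log n+1/n$. ∎

## C Details and proofs for LSM-SE

We prove Theorem 1 in Section C.1, its supporting lemmas in Section C.2, and Corollary 1 in Section C.3.

### C.1 Proof of Theorem 1

It suffices to treat deterministic means. The general case follows by conditioning on them, since the expectation of an infimum is at most the infimum of the expectations.

**Common setup.** Fix $I$. The best fixed rule on $I$ is the Bayes rule $\psi_I$ for the empirical distribution of $(\theta_t)_{t\in I}$.

Call cell $j$ *near* round $t$ if $|\theta_t-\tau j|\le b$, and *active* if it is near some $t\in I$. There are at most
$$M(I)\big((2b+1)/\tau+1\big)^d\le CM(I)\log^dn$$
active cells. Write $\pi_{t,j}=\mathbb P(X_t\in J_j)$. Every point of a cell is within $1/(24b)$ of its center. Thus a visit to a cell that is not near $t$ forces $|Z_t|>b-1$, and (4) gives
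$$\sum_{j\text{ not near }t}\pi_{t,j}\le2^dn^{-2}.\tag{11}$$

For active cells, let $u_j\in\mathcal K$ be the approximation of $\psi_I$ from Lemma 6 below. For other cells, let $u_j=0$. The polynomial $v_{t,j}$ depends only on $X_1,\dots,X_{t-1}$. Convexity and $\sum_j\chi(y_{t,j})=1$ therefore give $\hat r_t\le\sum_j\mathbb E\ell_{t,j}(v_{t,j})$. Hence
$$R^{\rm ada}(I)\le\underbrace{\sum_{t\in I}\sum_j\mathbb E\big[\ell_{t,j}(v_{t,j})-\ell_{t,j}(u_j)\big]}_{\text{term I}}+\underbrace{\sum_{t\in I}\Big[\sum_j\ell_{t,j}(u_j)-r_t(\psi_I)\Big]}_{\text{term II}}.$$

**Term I.** Fix $t$ and $j$, and drop these indices. Let $\Delta=v-u$, and let $\mathbb E_t$ denote expectation given the past. The map $\chi\Delta$ is Lipschitz and compactly supported. With all functions evaluated at $y_{t,j}$, Stein's identity gives
$$\mathbb E_t[\chi\,Z_t\cdot\Delta]=\tau^{-1}\mathbb E_t[\operatorname{div}(\chi\Delta)].$$
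Since $|Z_t+v|^2-|Z_t+u|^2=2(Z_t+v)\cdot\Delta-|\Delta|^2$, definition (3) yields
$$\ell(v)-\ell(u)=\mathbb E_t\big[\mathbf 1\{X_t\in J\}\langle g,\Delta\rangle\big]-\mathbb E_t\big[\chi|\Delta|^2\big].\tag{12}$$

On a near cell, the logarithm of $\varphi(\cdot-\theta_t)$ varies by at most $\frac2{24b}(b+1)<\log2$. The density is therefore at least $\pi_{t,j}/(2(2\tau)^d)$ throughout the cell. With $\sigma=2^{-d-1}$, a change of variables gives
$$\mathbb E_t\big[\chi|\Delta|^2\big]\ge\sigma\,\pi_{t,j}\|\Delta\|^2.\tag{13}$$
On any other cell, (13) holds after subtracting $4\sigma Q^2\pi_{t,j}$ from its right side, because $\|\Delta\|\le2Q$. By (11), these corrections total at most $CQ^2$ over all rounds and cells.

The label $w=v-g/(2\sigma)$ satisfies
$$\langle g,\Delta\rangle-\sigma\|\Delta\|^2=\sigma\big(\|v-w\|^2-\|u-w\|^2\big).$$
Combining this with (12) and (13),
$$\text{term I}\le CQ^2+\sigma\sum_j\mathbb E\sum_{t\in I:\,X_t\in J_j}\big(\|v_{t,j}-w_{t,j}\|^2-\|u_j-w_{t,j}\|^2\big).$$

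The visits to cell $j$ during $I$ are consecutive in that cell's numbering. By Lemmas 4 and 5, the inner sum is at most $C\Gamma^2\log^2n$. It is zero if the cell is not visited. By (11), the expected number of visited cells exceeds the number of active cells by at most $2^d/n$. Since $\Gamma^2\le C\log^{8d+1}n$,
$$\text{term I}\le CM(I)\log^{9d+3}n.$$

**Term II.** Write $r_t(\psi_I)=\sum_j\mathbb E[\chi(y_{t,j})|Z_t+\psi_I(X_t)|^2]$. When $X_t$ lies in an active cell $j$, Lemma 6 gives
$$|Z_t+u_j(y_{t,j})|^2-|Z_t+\psi_I(X_t)|^2\le\frac{dQ}n\big(2|Z_t|+2Q\big).$$
By (4), the inactive cells together contribute at most $\mathbb E[|Z_t|^2\mathbf 1\{|Z_t|>b-1\}]\le C/n$ in each round. Hence term II is at most $CQ^2\le C\log n$. As $M(I)\ge1$, the theorem follows. ∎

### C.2 Supporting lemmas

**Lemma 4 (Bounded labels).** *Every label sent by Algorithm 1 satisfies $\|w_{t,j}-u\|\le\Gamma$ for all $u\in\mathcal K$.*

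*Proof.* Supremum norms in this proof are over $[-1,1]$ or $[-1,1]^d$. A real univariate polynomial $v$ of degree at most $m$ satisfies Markov's inequality $\|v'\|_\infty\le m^2\|v\|_\infty$. So $|v|\ge\|v\|_\infty/2$ on some subinterval of length $1/(2m^2)$. The weight $1-|y|$ has integral at least $1/(8m^4)$ there. Therefore
$$\|v\|_\infty^2\le32m^4\int_{-1}^1v(y)^2(1-|y|)\,dy.$$
Apply this one variable at a time and sum over the components. This gives $\|v\|_\infty\le N\|v\|$ for all $v\in\mathcal P$.

Markov's inequality and $|\partial_i\chi|\le1$ also give $|\operatorname{div}(\chi v)|\le2dm^2N\|v\|$. Predictions are convex combinations of points of $\mathcal K$, so $\|v_{t,j}\|\le Q$. Definition (3) now yields
$$\|g_{t,j}\|\le2N^2Q+4dm^2N/\tau.$$
Finally, $\|w_{t,j}-u\|\le2Q+2^d\|g_{t,j}\|\le\Gamma$. ∎

**Lemma 5 (Regret of a cell).** *Suppose Algorithm 2 receives at most $n$ labels, each within distance $\Gamma$ of every point of $\mathcal K$. On any interval of visits, its square-loss regret against any $u\in\mathcal K$ is at most $C\Gamma^2\log^2n$.*

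*Proof.* This is the usual sleeping experts argument [13–15]. The function $v\mapsto\exp(-\|v-w\|^2/(2\Gamma^2))$ is concave on $\{\|v-w\|\le\Gamma\}$. By Jensen's inequality, an update does not increase the total weight of the awake experts. Other weights do not change.

At most $4n$ of the dyadic intervals meet $[n]$, so every weight stays at most $4n$. Taking logarithms, the learner's loss on $K$ exceeds that of expert $K$ by at most $2\Gamma^2\log(4n)$.

Each expert runs gradient descent on $2$-strongly convex losses with gradients bounded by $2\Gamma$. By Fact 2, its regret on $K$ is at most $\Gamma^2(1+\log n)$. Every interval in $[n]$ is a disjoint union of at most $2(1+\log_2n)$ dyadic intervals. Summing over them proves the claim. ∎

**Lemma 6 (Local approximation).** *For every active cell $j$ there is $u_j\in\mathcal K$ such that, for all $y\in[-1,1]^d$,*
$$|u_j(y)|\le Q,\qquad|\psi_I(\tau j+\tau y)|\le Q,\qquad|u_j(y)-\psi_I(\tau j+\tau y)|\le dQ/n.$$

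*Proof.* Draw $t\in I$ with probability proportional to $e^{-|\theta_t-\tau j|^2/2}$, and put $U=\theta_t-\tau j$. Bayes' formula gives
$$\psi_I(\tau j+z)=-z+\frac{\mathbb E[Ue^{z\cdot U}]}{\mathbb E[e^{z\cdot U}]}.\tag{14}$$
Because the cell is active, $\mathbb Ee^{|U|^2/2}\le ne^{b^2/2}\le e^{b^2}$. Jensen's inequality gives $\mathbb Ee^{|U|^2/(2b^2)}\le e$. Since $x\le(1+x^2)/2$, we obtain $\mathbb Ee^{|U|/b}\le e^{3/2}$.

For $z\in\mathbb C^d$ with $|z|\le1/(8b)$, it follows that
$$|\mathbb Ee^{z\cdot U}-1|\le\mathbb E\big[e^{|U|/(8b)}-1\big]\le\frac{e^{3/2}-1}8<\frac12.$$
Using $xe^{x/8}\le e^x$, we also have $|\mathbb E[Ue^{z\cdot U}]|\le be^{3/2}$. So the right side of (14) is holomorphic in a neighborhood of this ball and is bounded by $10b\le Q$ on it.

The ball contains the polydisc of radius $3\tau$. By Cauchy's estimates, the coefficient of $y_1^{k_1}\cdots y_d^{k_d}$ in the Taylor series of $\psi_I(\tau j+\tau y)$ has norm at most $10b\cdot3^{-(k_1+\dots+k_d)}$.

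Let $u_j$ keep the terms with all $k_i\le m$. On $[-1,1]^d$, their norms sum to at most $Q$. The omitted terms sum to at most $dQ\,3^{-m-1}\le dQ/n$. Since $\int\chi=1$, we also get $\|u_j\|\le Q$. ∎

### C.3 Proof of Corollary 1

Apply Proposition 1 with $C_n=C\log^{9d+3}n$. The switching bound is immediate.

For the dynamic bound, take $\epsilon=\frac14\max\{1/n,(V/n)^{\gamma/\rho}\}$. Since $\rho\ge1$, we have $n\epsilon^\rho\le1+n(V/n)^\gamma$. By (2), $1-\gamma/\rho=\gamma(1+\alpha)$, so
$$n\Big(\frac{1+V/\epsilon}n\Big)^{1/(1+\alpha)}\le n^{\alpha/(1+\alpha)}+4n(V/n)^\gamma.$$

For the path-length bound, take $\epsilon=(MP/n)^{1/3}$, or let $\epsilon\to0$ if $P=0$. ∎

## D Proofs of lower bounds

We use Assouad's method [28] with the following families of priors.

**Lemma 7 (Hard families).** *There is a constant $\mu_0\in(0,1/4]$ such that the following holds for every $0<\mu\le\mu_0$, with $\zeta=\mu^{1/(1+\alpha)}$. There are $k\ge1$, disjoint sets $A_1,\dots,A_k$, and priors $G^\omega\in\mathcal G$ indexed by $\omega\in\{0,1\}^k$, whose marginals $f_\omega$ and scores $\psi_\omega$ satisfy:*

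*(a) If $\omega$ and $\omega'$ differ in one coordinate, then $\mathrm H^2(f_\omega,f_{\omega'})\le\mu$.*

*(b) If they differ only in coordinate $i$, then*
$$\int_{A_i}|\psi_\omega-\psi_{\omega'}|^2\min\{f_\omega,f_{\omega'}\}\ge\frac{c\,\zeta}{k\log^d(1/\mu)}.$$

*(c) For all $\omega,\omega'$, we have $D(G^\omega,G^{\omega'})\le C\zeta^{1/\rho}\sqrt{\log(1/\mu)}$.*

**Proof of Theorem 2.** Divide time into blocks of length $B=1+\lfloor1/(4\mu)\rfloor$, with the last possibly shorter. In each block use $G^\omega$ for a fresh uniform $\omega$. The prior changes fewer than $4n\mu$ times. We bound the average regret, so we may condition on the algorithm's internal randomness.

Fix a round $t$, and let $\hat\psi(x)=\hat\theta_t(X_1,\dots,X_{t-1},x)-x$. Given the priors, (1) shows that the regret in this round is $\mathbb E\int|\hat\psi-\psi_\omega|^2f_\omega$, where $\omega$ indexes the current block.

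Let $\omega'$ be $\omega$ with coordinate $i$ flipped, and keep the other blocks fixed. The two laws of $(X_1,\dots,X_{t-1})$ differ in at most $B-1$ factors. By (a) and subadditivity of $\mathrm H^2$, their total variation distance is at most $\sqrt{(B-1)\mu}\le1/2$. For every value of the past,
$$\int_{A_i}|\hat\psi-\psi_\omega|^2f_\omega+\int_{A_i}|\hat\psi-\psi_{\omega'}|^2f_{\omega'}\ge\frac12\int_{A_i}|\psi_\omega-\psi_{\omega'}|^2\min\{f_\omega,f_{\omega'}\}.$$
Integrate against the minimum of the two laws, which has mass at least $1/2$. Then average over the indices, apply (b), and sum over $i$ and $t$. Some sequence of priors has dynamic regret at least
$$c\,n\zeta/\log^d(1/\mu).\tag{15}$$

*Switching.* Take $\mu=\min\{\mu_0,S/(4n)\}$, with $S$ an integer. There are at most $S-1$ changes, and (15) is the claimed bound.

*Dynamic.* The case $S=1$ has no drift and gives the term $n^{\alpha/(1+\alpha)}$. We may therefore assume $n(V/n)^\gamma\ge1$. Take
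$$\zeta=\Big(\frac{c_0V}{n\log n}\Big)^\gamma,\qquad\mu=\zeta^{1+\alpha},$$
with a small constant $c_0$. Then $\mu\le\mu_0$ and $\log(1/\mu)\le C\log(n/c_0)$. By (c) and (2), the total drift is at most
$$4n\mu\cdot C\zeta^{1/\rho}\sqrt{\log(1/\mu)}=4Cn\,\zeta^{1/\gamma}\sqrt{\log(1/\mu)}\le\frac{C'c_0V\sqrt{\log(n/c_0)}}{\log n}.$$
This is at most $V$ for small $c_0$. Now (15) gives regret $\gtrsim n(V/n)^\gamma$. ∎

**Proof of Lemma 7.** Let $e_1$ be the first coordinate vector. In Cases 1 and 2 we have $\zeta=\mu$, and we take $k=1$ and $A_1=\mathbb R^d$.

**Case 1: $\mathcal B_h$ or $\mathcal S_s$, with $q\kappa>2$.** Here $q>1$, so $D=W_q$ and $\rho=2$. Take point masses at $0$ and at $\sqrt\mu\,e_1$. Their distance is $\sqrt\mu$, and their marginals satisfy $\mathrm H^2\le\mu/4$. The scores differ by $\sqrt\mu\,e_1$ everywhere, and $\int\min\{f_0,f_1\}\ge1/2$. This gives (a)–(c).

**Case 2: $\mathcal B_h$ or $\mathcal S_s$, with $q\kappa\le2$.** Let $G^0$ be the point mass at $0$. Let $G^1$ put mass $\eta\le1/4$ at $ae_1$ and the rest at $0$. Then
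$$D(G^0,G^1)\le\max\{1,a\}\,\eta^{1/q}.\tag{16}$$
Put $\Lambda(x)=\eta e^{ax_1-a^2/2}$. We have
$$f_1=(1-\eta+\Lambda)\varphi\ge\varphi/2,\qquad|\psi_1-\psi_0|=\frac{a\Lambda}{1-\eta+\Lambda}\ge\frac a2\min\{\Lambda,1\}.$$
Therefore
$$\int|\psi_1-\psi_0|^2\min\{f_0,f_1\}\ge\frac{a^2}8\int\min\{\Lambda,1\}^2\varphi.\tag{17}$$
For $y\ge-1$ and $\beta\in[1,2]$, we have $(\sqrt{1+y}-1)^2\le\min\{|y|,y^2\}\le|y|^\beta$. Hence
$$\mathrm H^2(f_0,f_1)\le\int(\Lambda^\beta+\eta^\beta)\varphi\le2\eta^\beta e^{\beta(\beta-1)a^2/2}.\tag{18}$$

For $\mathcal B_h$, take $a=h$ and $\beta=2$, and define $\eta$ by $2e^{h^2}\eta^2=\mu$. Then (18) gives (a), and (16) gives (c). Since $\Lambda\ge\eta$ on $\{x_1\ge h/2\}$, (17) gives (b).

For $\mathcal S_s$, put $\bar s=\min\{s,1\}$ and take
$$2\eta^\kappa=\mu,\qquad a^2=2\bar s\log(1/\eta),\qquad\beta=\min\Big\{2,\frac{1+\bar s}{2\bar s}\Big\}.$$
Fact 3 shows that $G^1\in\mathcal S_s$. The right side of (18) equals $2\eta^\kappa$, which gives (a). Since $\rho=q\kappa$, (16) gives (c).

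For (b), consider the slab $\beta a-1/(1+a)\le x_1\le\beta a$. At its right boundary, $\Lambda=\eta^{1-(2\beta-1)\bar s}$.

- If $\beta=2$, then $\bar s\le1/3$ and this value is at most $1$.
- If $\beta<2$, this value equals $1$, so $\Lambda\in[1/e,1]$ on the slab.

In both cases, on the slab,
$$\min\{\Lambda,1\}^2\varphi\ge e^{-1}\Lambda^\beta\varphi=e^{-1}\eta^\kappa\,\varphi(\cdot-\beta ae_1).$$
So (17) is at least $c\,a^2\eta^\kappa/(1+a)$. As $a^2\ge2\bar s\log4$, this is at least a constant times $\mu$.

**Case 3: $\mathcal M_p$.** Here $\rho=q$ and $\zeta=\mu^{p/(p+d)}$. Set
$$L=2+2\sqrt{\log(100/\mu)},\qquad l=\Big\lfloor\big(\mu(2\sqrt d\,L)^p\big)^{-1/(p+d)}\Big\rfloor,\qquad k=l^d.$$
For small $\mu_0$ we have $l\ge1$, and
$$c\,\zeta L^{-d}\le k\mu\le\zeta.\tag{19}$$
Enumerate the grid $\{L,2L,\dots,lL\}^d$ as $z_1,\dots,z_k$. Let $G^\omega$ put mass $\mu$ at each $z_i+\omega_ie_1$ and the remaining mass at $0$. Its $p$-th moment is at most $k\mu(2\sqrt d\,lL)^p\le1$, so $G^\omega\in\mathcal M_p$. Let $A_i$ be the unit ball around $z_i$.

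Flipping one coordinate moves mass $\mu$ by distance $1$. Joint convexity of $\mathrm H^2$ gives $\mathrm H^2\le\mu/4$, which proves (a). Any two priors differ by moving mass at most $k\mu$ by distance $1$. Thus $D\le(k\mu)^{1/q}$, and (19) proves (c).

For (b), take $x\in A_i$. The atom $z_i+\omega_ie_1$ is within distance $2$ of $x$, so $f_\omega(x)\ge\mu e^{-2}\varphi(0)$. Every other atom is at some distance $y\ge L-2$ from $x$, and within $y+2$ of $z_i+\omega_ie_1$. Since $(y+2)e^{-y^2/2}\le3e^{-y^2/4}$, the posterior mean satisfies
$$\big|x+\psi_\omega(x)-(z_i+\omega_ie_1)\big|\le\frac{3e^{-(L-2)^2/4}}{\mu e^{-2}}=\frac{3e^2}{100}<\frac14.$$
Flipping $\omega_i$ therefore changes the score by at least $1/2$ throughout $A_i$. The integral in (b) is at least $c\mu$, and (19) completes the proof. ∎
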